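\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\est}{\theta_{n,m}}
\DeclareMathOperator{\mmd}{MMD}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\title{Short proofs of error bounds for generators trained on a characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Br\"uck bounds the Maximum Mean Discrepancy error of a ReLU network that is trained to simulate from a characteristic function. As stated, the theorem has a proof of a few lines, because one of its assumptions is never satisfied. We therefore also give a short proof of a version that is not vacuous. It dispenses with that assumption, has smaller constants, and contains one additional term, which measures overfitting to the simulated inputs. On compact parameter sets it returns the original inequality under a weak moment condition and restrictions on the batch sizes and layer widths. Two examples show that neither restriction can be omitted.
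\end{abstract}

KEYWORDS: Characteristic function, generative modeling, Maximum Mean Discrepancy

\section{Introduction}

Many probability distributions, in particular the infinitely divisible ones, are easy to describe by their characteristic function and hard to sample. Br\"uck \cite{brueck} proposed to sample them with a neural network. The network receives $n$ random inputs, and the empirical characteristic function of its outputs is fitted to the target at $m$ random frequencies. The main result \cite[Theorem 3.2]{brueck} bounds the error of the fitted network in Maximum Mean Discrepancy (MMD) by three terms, which account for the architecture, for $m$ and for $n$.

The only proof we know is the original one. It rests on the approximation theorem of Yang, Li and Wang \cite{ylw}, an entropy bound for the frequencies, and a generalization bound of Briol et al.\ \cite{briol}. The last of these concerns estimators computed from data. To apply it, \cite{brueck} introduces an auxiliary sample from the target, lets its size tend to infinity, and follows a subsequence of minimizers by a Glivenko--Cantelli argument. This requires the almost optimal parameters to form a bounded set. The resulting term in $n$ does not depend on the network, whereas the related bounds of \cite{drg,nihuo} involve the complexity of the class of generators. Our results explain this difference.\\

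\textbf{Contribution:} We prove the theorem exactly as stated by observing that no ReLU architecture satisfies its boundedness assumption. That proof is complete, but carries no statistical information. Moreover, the theorem becomes false if the assumption is deleted, or if it is enforced by confining the parameters to a cube. So we do not claim the original inequality for all $n$ and $m$ under satisfiable hypotheses. Instead, we identify the missing term and prove the corrected inequality by the triangle inequality in $\mathbb{C}^m$. The auxiliary sample, the limit of minimizers and the theorems of \cite{briol,ylw} are not needed. The only results we quote in the proofs are symmetrization and the inequalities of McDiarmid and Dudley.\\

Section \ref{secsetting} recalls the generator and its loss. Section \ref{secresults} states the results, and Section \ref{secconclusion} discusses their scope. All proofs are in the supplementary material. Appendix \ref{appmain} contains the two theorems and can be read without the other appendices.

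\section{The generator and its loss}
\label{secsetting}

Let $P$ be a probability measure on $\R^d$ with characteristic function $\Phi_P$. Throughout, $N_\theta:\R^{d'}\to\R^d$ is a fully connected ReLU network with an affine output layer and $h\geq2$ hidden layers of widths $w_1,\dots,w_h\geq 7d+1$. Its weights and biases form the vector $\theta\in\R^p$, and training takes place over a set $\Theta\subseteq\R^p$. In \cite{brueck}, $\Theta=\R^p$. The input $Z$ has a Lebesgue density. We write $P_\theta$ for the law of $N_\theta(Z)$ and $\Phi_\theta$ for its characteristic function.

\subsection{The MMD as a distance of characteristic functions}

\begin{ass}
\label{asskernel}
The kernel is $k(x,y)=\e[\exp(\im W^\intercal(x-y))]$, where $W$ is a symmetric random vector with support $\R^d$.
\end{ass}

With $\Vert g\Vert^2:=\e[\vert g(W)\vert^2]$, the associated metric is $\mmd_k(Q,P)=\Vert\Phi_Q-\Phi_P\Vert$, see \cite[Corollary 4]{sri}. We take this formula as the definition.

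\subsection{The loss function}

Let $n\geq2$, and let $Z_1,\dots,Z_n$ and $W_1,\dots,W_m$ be mutually independent copies of $Z$ and $W$. With $Y_i:=N_\theta(Z_i)$, the loss of \cite{brueck} is
$$L(\theta):=\frac{1}{mn(n-1)}\sum_{l=1}^m\sum_{i\neq j}e^{\im W_l^\intercal(Y_i-Y_j)}-\frac{2}{mn}\,\Re\sum_{l=1}^m\sum_{i=1}^n e^{-\im W_l^\intercal Y_i}\,\Phi_P(W_l),$$
and $\est$ denotes any minimizer of $L$ over $\Theta$. Put
$$\Phi_{\theta,n}(u):=\frac1n\sum_{i=1}^n e^{\im u^\intercal Y_i},\qquad \Vert g\Vert_m^2:=\frac1m\sum_{l=1}^m\vert g(W_l)\vert^2 .$$
We will compare the error $D(\theta):=\Vert\Phi_\theta-\Phi_P\Vert=\mmd_k(P_\theta,P)$ with its two empirical versions
$$D_m(\theta):=\Vert\Phi_\theta-\Phi_P\Vert_m,\qquad D_{n,m}(\theta):=\Vert\Phi_{\theta,n}-\Phi_P\Vert_m .$$

\section{Theoretical guarantees}
\label{secresults}

In our notation, the two remaining hypotheses of \cite{brueck} read as follows.

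\begin{ass}
\label{assbounded}
For every target $P$, every $n$ and almost every realization of the frequencies, there are $c,c_n>0$ such that the subsets $\{D\leq\inf_\Theta D+c\}$, $\{D_m\leq\inf_\Theta D_m+c\}$ and, almost surely, $\{D_{n,m}\leq\inf_\Theta D_m+c_n\}$ of $\Theta$ are bounded.
\end{ass}

\begin{ass}
\label{assentropy}
Let $f_\theta:=\vert\Phi_\theta-\Phi_P\vert^2$, and let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of $\{f_\theta\mid\theta\in\Theta\}$ for $\Vert\cdot\Vert_m$. Then $\e\big[\int_0^4\sqrt{\log\mathcal N(\epsilon)}\,\mathrm d\epsilon\big]\leq f(m)$, where $f(m)m^{-1/2}\to0$.
\end{ass}

A statement with probability $1-2\tau$ is empty for $\tau\geq1/2$, so we take $0<\tau<1/2$ and abbreviate
$$\alpha_m:=\sqrt{\frac{24f(m)+8\big(1+\sqrt{8\log(2/\tau)}\big)}{\sqrt m}},\qquad \beta_n:=\sqrt{\frac2n}\Big(2+\log\frac2\tau\Big).$$

\begin{thm}[{\cite[Theorem 3.2]{brueck}}]
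\label{thmoriginal}
Let $\Theta=\R^p$ and let Assumptions \ref{asskernel}--\ref{assentropy} hold. With probability at least $1-2\tau$,
\begin{align}
\mmd_k(P_{\est},P)\leq\frac{160\sqrt d}{(\max_i w_i)\sqrt h}+2\alpha_m+2\beta_n. \label{original}
\end{align}
\end{thm}

A ReLU neuron can be rescaled without changing the network. Hence Assumption \ref{assbounded} always fails for $\Theta=\R^p$, and Theorem \ref{thmoriginal} holds vacuously. To obtain a guarantee with content, we drop that assumption and introduce
$$\Gamma(\theta):=\Vert\Phi_{\theta,n}-\Phi_\theta\Vert_m,\qquad a:=\frac{16\sqrt d}{(\min_i w_i)\sqrt h}.$$
The quantity $\Gamma(\theta)$ compares the behavior of the network on the training inputs with its behavior on a fresh input.

\begin{thm}
\label{thmmain}
Under Assumption \ref{asskernel} there is a $\theta^\star\in\R^p$ with $\mmd_k(P_{\theta^\star},P)\leq a$. Let $\Theta$ be any set that contains such a $\theta^\star$ and satisfies Assumption \ref{assentropy}. Then, with probability at least $1-\tau$, every minimizer $\est$ satisfies
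$$-(a+2\alpha_m+\beta_n)\ \leq\ \mmd_k(P_{\est},P)-\Gamma(\est)\ \leq\ a+\sqrt2\,\alpha_m+\beta_n .$$
\end{thm}

The bound is two-sided, so $\Gamma(\est)$ is not an artifact of the proof: up to terms like those in (\ref{original}), it equals the error of the generator. On a compact parameter set it can be absorbed by what we have gained in the constants.

\begin{cor}
\label{corcompact}
Let Assumption \ref{asskernel} hold, let $\Theta$ be compact, and let $\vert W\vert$ and $\vert Z\vert$ have a finite moment of some positive order.
\begin{enumerate}
\item Assumption \ref{assbounded} holds, and Assumption \ref{assentropy} holds with a constant $f$.
\item Suppose that $\theta^\star\in\Theta$ and $\max_iw_i\leq10\min_iw_i$. Then (\ref{original}) holds with probability at least $1-2\tau$, for any $f$ as in Assumption \ref{assentropy}, whenever $n\geq C\sqrt m\log n$. The constant $C$ depends only on $\Theta$, the architecture and the laws of $W$ and $Z$.
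\end{enumerate}
\end{cor}

For example, take Gaussian inputs, a Gaussian or Laplace kernel, equal widths and an arbitrary target. Then (\ref{original}) holds on every sufficiently large cube for all sufficiently large $n=m$. The next result shows that some condition on the batch sizes, and some condition on the widths, is necessary.

\begin{prop}
\label{propexamples}
Let $d=d'=1$, $h=2$, $\tau=1/8$, and let $Z$ be uniform on $[0,1]$.
\begin{enumerate}
\item Let $P$ be arbitrary and let Assumption \ref{asskernel} hold with a rational-valued $W$. There are $f$, $n$, $m$ and $w_1=w_2$ with the following property. If $\Theta$ is $\R^p$ or a sufficiently large cube $[-B,B]^p$, then $\theta^\star\in\Theta$, Assumption \ref{assentropy} holds, and some minimizer of $L$ violates (\ref{original}) with probability at least $0.9$.
\item Let $k(x,y)=e^{-(x-y)^2}$. There are $P$ and widths $w_2>w_1=8$ for which $\inf_{\theta\in\R^p}D(\theta)$ exceeds the first term of (\ref{original}). Hence, on any cube, every $\theta$ violates (\ref{original}) once $n$ and $m$ are large.
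\end{enumerate}
\end{prop}

Cubes satisfy Assumption \ref{assbounded}, so the examples also locate two problems in the original argument. In the first example, the step that fails is part 2 of \cite[Lemma 1]{brueck}, which is derived from \cite[Theorem 1]{briol}. The bound $\Gamma(\theta)\leq\beta_n$ holds with high probability for each fixed $\theta$, but it need not hold for a $\theta$ chosen after seeing the inputs. The second example arises because \cite[Theorem 2.8]{ylw} optimizes over all networks of width at most $\max_iw_i$, which is a larger class than one architecture with unequal widths.

\section{Conclusion and Discussion}
\label{secconclusion}

\subsection{Conclusion}

Up to an additive constant and an error of at most $2/n$, the loss is a squared Euclidean distance between two vectors of characteristic function values. A minimizer can therefore be compared directly with one fixed good network. This gives a short proof of the corrected guarantee, and it identifies $\Gamma(\est)$ as the term that has to be controlled in addition.

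\subsection{Discussion}

We have not optimized the condition $n\geq C\sqrt m\log n$, and its constant may be large for large networks. Like the original theorem, our results concern minimizers of the loss for one fixed batch. The training algorithm of \cite{brueck} draws new inputs at every step, so the first example in Proposition \ref{propexamples} is no evidence against that algorithm or its reported performance.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of Theorems \ref{thmoriginal} and \ref{thmmain}}
\label{appmain}

\begin{proof}[Proof of Theorem \ref{thmoriginal}]
Let $P$ and $c>0$ be arbitrary, and pick $\theta$ with $D(\theta)\leq\inf D+c$. Fix a hidden neuron. Let $u$ collect its incoming weights and its bias, and let $v$ collect its outgoing weights. If $u\neq0$, replacing $(u,v)$ by $(\lambda u,v/\lambda)$ leaves $N_\theta$ unchanged for every $\lambda>0$. If $u=0$, then $N_\theta$ does not depend on $v$. In both cases $\{D\leq\inf D+c\}$ is unbounded. So Assumption \ref{assbounded} is never satisfied, and the implication asserted by the theorem holds.
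\end{proof}

Theorem \ref{thmmain} follows from four facts, which we state first and prove afterwards.

\begin{lem}
\label{lem}
Let Assumption \ref{asskernel} hold.
\begin{enumerate}
\item For every $\theta$ we have $0\leq D_{n,m}(\theta)^2-L(\theta)-\Vert\Phi_P\Vert_m^2\leq2/n$.
\item For fixed $\theta$ and $t>0$ we have $\Gamma(\theta)\leq(1+\sqrt{2t})/\sqrt n$ with probability at least $1-e^{-t}$.
\item Under Assumption \ref{assentropy} we have $\sup_\Theta\vert D^2-D_m^2\vert\leq\alpha_m^2$ with probability at least $1-\tau/2$.
\item There is a $\theta^\star\in\R^p$ with $D(\theta^\star)\leq a$.
\end{enumerate}
\end{lem}

Parts 1 and 2 are standard in the MMD literature \cite{gretton,briol}, as is the use of the triangle inequality for minimum distance estimators \cite{briol,ca}. Part 3 shortens the corresponding argument in \cite{brueck}. Part 4 follows the plan of \cite{ylw}, which is to approximate an empirical measure by stacking pairs of layers as in \cite{ddfhp}. We replace their exact spline interpolation by a two-level table lookup, an idea familiar from memorization results such as \cite{ysj}.

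\begin{proof}[Proof of Theorem \ref{thmmain}]
The first claim is part 4 of Lemma \ref{lem}. Let $t=\log(2/\tau)$. With probability at least $1-\tau$, the bound of part 2 at $\theta^\star$ and the bound of part 3 both hold. We work on this event.

Since $L(\est)\leq L(\theta^\star)$, part 1 gives $D_{n,m}(\est)^2\leq D_{n,m}(\theta^\star)^2+2/n$. Two applications of the triangle inequality now yield
\begin{align}
\vert D_m(\est)-\Gamma(\est)\vert&\leq D_{n,m}(\est)\nonumber\\
&\leq D_m(\theta^\star)+\Gamma(\theta^\star)+\sqrt{2/n}\ \leq\ D_m(\theta^\star)+\beta_n. \label{key}
\end{align}
The last step uses $1+2^{-1/2}+\sqrt t\leq2+t$, which follows from $\sqrt t\leq t+1/4$.

By part 3, $\vert D-D_m\vert\leq\alpha_m$ on $\Theta$. Using this at $\est$ and at $\theta^\star$ in (\ref{key}) gives the lower bound. For the upper bound, note that $x\mapsto\sqrt{x^2+\alpha_m^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence part 3 and (\ref{key}) imply
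\begin{align*}
D(\est)\leq\sqrt{D_m(\est)^2+\alpha_m^2}&\leq\sqrt{D_m(\theta^\star)^2+\alpha_m^2}+\beta_n+\Gamma(\est)\\
&\leq\sqrt{a^2+2\alpha_m^2}+\beta_n+\Gamma(\est),
\end{align*}
and the last root is at most $a+\sqrt2\,\alpha_m$.
\end{proof}

The proof of the lemma uses the following textbook inequalities.
\begin{itemize}
\item[(M)] \emph{McDiarmid's inequality} \cite{mcd}. If a function $F$ of $J$ independent variables changes by at most $c$ when one variable is changed, then $F\leq\e[F]+c\sqrt{Jt/2}$ with probability at least $1-e^{-t}$.
\item[(D)] \emph{Symmetrization and Dudley's inequality} \cite[Lemma 26.2]{ssbd}, \cite[Corollary 5.25]{vh}. Let $\mathcal G$ be a uniformly bounded class of real functions, parametrized pointwise continuously by a subset of $\R^p$, with $\Vert\cdot\Vert_m$-covering numbers $\mathcal N_{\mathcal G}(\epsilon)$. For independent random signs $\xi_l$,
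\begin{align*}
\e\sup_{g\in\mathcal G}\Big(\e[g(W)]-\frac1m\sum_{l=1}^m g(W_l)\Big)&\leq2\,\e\sup_{g\in\mathcal G}\frac1m\sum_{l=1}^m\xi_lg(W_l)\\
&\leq\frac{24}{\sqrt m}\,\e\int_0^\infty\sqrt{\log\mathcal N_{\mathcal G}(\epsilon)}\,\mathrm d\epsilon .
\end{align*}
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem}]
\leavevmode
\begin{enumerate}
\item We have $\sum_{i\neq j}e^{\im u^\intercal(Y_i-Y_j)}=n^2\vert\Phi_{\theta,n}(u)\vert^2-n$. Expanding the square therefore gives
$$D_{n,m}(\theta)^2-L(\theta)-\Vert\Phi_P\Vert_m^2=\frac{1-\Vert\Phi_{\theta,n}\Vert_m^2}{n-1}\in[0,2/n].$$

\item Condition on the frequencies. Each $\Phi_{\theta,n}(W_l)$ is an average of $n$ independent variables of modulus one with mean $\Phi_\theta(W_l)$. Thus $\e[\Gamma(\theta)]\leq\e[\Gamma(\theta)^2]^{1/2}\leq n^{-1/2}$. Changing one input changes $\Gamma(\theta)$ by at most $2/n$, and (M) gives the claim.

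\item We have $D(\theta)^2=\e[f_\theta(W)]$, $D_m(\theta)^2=m^{-1}\sum_lf_\theta(W_l)$ and $0\leq f_\theta\leq4$. By (D), applied to the classes $\{f_\theta\}$ and $\{-f_\theta\}$, each of the two variables $\sup_\Theta\pm(D^2-D_m^2)$ has expectation at most $24f(m)/\sqrt m$. Changing one frequency changes them by at most $4/m$. By (M), with probability at least $1-\tau/2$ both are at most
$$\frac{24f(m)+\sqrt{8\log(4/\tau)}}{\sqrt m}\leq\alpha_m^2,$$
where we used $\log(4/\tau)\leq2\log(2/\tau)$.

\item Put $w=\min_iw_i$, $q=\lfloor w/4\rfloor$, $r=\lfloor w/(4d)\rfloor$ and $K=qr\lfloor h/2\rfloor$. Since $\lfloor x\rfloor>x/2$ for $x\geq1$, we have $K>w^2h/(256d)=a^{-2}$. As in part 2, the empirical measure of $K$ independent draws from $P$ has expected squared distance at most $1/K$ from $P$. Hence some $Q$ with at most $K$ atoms satisfies $\mmd_k(Q,P)<a$.

The first coordinate $T$ of $Z$ has no atoms. So $Q$ is the law of $G(T)$ for a step function $G:\R\to\R^d$ with fewer than $K$ jumps. By dominated convergence, it suffices to find networks whose outputs converge to $G(T)$ almost surely. We build them from the two-neuron gate
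$$g_M(u,y):=(Mu+y)_+-(Mu)_+,$$
which equals $y\mathbf 1\{u>0\}$ as soon as $M\vert u\vert\geq\vert y\vert$.

Write $G$ as a sum of $\lfloor h/2\rfloor$ step functions with at most $qr$ jumps each, and assign two consecutive hidden layers to each summand $S$. Cut $\R$ into $q$ intervals, each containing at most $r$ jumps of $S$. For $t$ in the $b$-th interval, apart from finitely many points,
$$S(t)=y_{b0}+\sum_{j=1}^ry_{bj}\mathbf 1\{t>t_{bj}\}$$
with suitable $y_{bj}\in\R^d$ and $t_{bj}\in\R$. The first layer evaluates $g_M(t-c,1)$ at the $q-1$ cut points $c$. Every function of $b$, in particular $y_{bj}$ and $t_{bj}$, is an affine function of the indicators $\mathbf 1\{t>c\}$. Applying these affine functions to the outputs of the gates, the second layer evaluates $g_M(t-t_{bj},y_{bj})$ coordinatewise for $1\leq j\leq r$.

The two layers use $2(q-1)\leq w/2$ and $2dr\leq w/2$ neurons for this. In every layer, another $2d+2\leq w/2$ neurons pass on $t$ and a running sum via $x=x_+-(-x)_+$; here we use $w\geq7d+1$. The vector $y_{b0}$ is added to the running sum after the first layer, and the $r$ gate values after the second. If $h$ is odd, the last layer only passes on the sum. Unused neurons get zero weights. For each $t$ outside a finite set and all large $M$, every gate is exact, and the output is $G(t)$.\qedhere
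\end{enumerate}
\end{proof}

\section{Proof of Corollary \ref{corcompact}}

Below, $C$ denotes constants that depend only on $\Theta$, the architecture and the laws of $W$ and $Z$. Choose $s\in(0,1]$ with $\e[\vert W\vert^{2s}+\vert Z\vert^s]<\infty$. Induction over the layers gives $\vert N_\theta(z)-N_{\theta'}(z)\vert\leq C(1+\vert z\vert)\vert\theta-\theta'\vert$ on $\Theta$. Since $\vert e^{\im x}-e^{\im y}\vert\leq2\vert x-y\vert^s$ and $\vert f_\theta-f_{\theta'}\vert\leq4\vert\Phi_\theta-\Phi_{\theta'}\vert$, we obtain
\begin{align}
\Vert f_\theta-f_{\theta'}\Vert_m+\vert\Gamma(\theta)-\Gamma(\theta')\vert\leq V\vert\theta-\theta'\vert^s, \label{holder}
\end{align}
where
$$V:=C\Big(\frac1m\sum_{l=1}^m\vert W_l\vert^{2s}\Big)^{1/2}\Big(1+\frac1n\sum_{i=1}^n\vert Z_i\vert^s\Big)\quad\text{satisfies}\quad\e[V]\leq C .$$
Moreover, $\Theta$ contains a $\delta$-net with at most $(1+C/\delta)^p$ points for every $\delta>0$.

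\begin{enumerate}
\item Assumption \ref{assbounded} holds because $\Theta$ is bounded. By (\ref{holder}), $\log\mathcal N(\epsilon)\leq p\log(1+C(V/\epsilon)^{1/s})\leq CV/\epsilon$. The expected entropy integral is therefore at most $C$.

\item Take $\delta=(\tau/n)^{1/s}$. By part 2 of Lemma \ref{lem} and a union bound, $\Gamma\leq C\sqrt{\log(n/\tau)/n}$ on the net with probability at least $1-\tau/2$. By Markov's inequality, $V\delta^s\leq C/n$ with probability at least $1-\tau/2$. On both events, (\ref{holder}) and the inequality $C\sqrt t\leq C^2/4+t$ give
$$\sup_\Theta\Gamma\leq C\sqrt{\frac{\log(n/\tau)}{n}}\leq C_1\sqrt{\frac{\log n}{n}}+\beta_n$$
for another such constant $C_1$. If $n\geq C_1^2\sqrt m\log n$, the first term on the right is at most $m^{-1/4}\leq(2-\sqrt2)\alpha_m$, because $\alpha_m\geq\sqrt8\,m^{-1/4}$. Theorem \ref{thmmain} then gives $D(\est)\leq a+2\alpha_m+2\beta_n$ with probability at least $1-2\tau$. By the condition on the widths, $a$ is at most the first term of (\ref{original}).\qed
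\end{enumerate}

\section{Proof of Proposition \ref{propexamples}}

\begin{enumerate}
\item Let $S_m$ be the number of distinct values among $W_1,\dots,W_m$. For every architecture and every $\Theta$ we have $\mathcal N(\epsilon)\leq(1+4/\epsilon)^{S_m}$, so the expected entropy integral is at most $f(m):=8\sqrt{\e[S_m]}$. Assumption \ref{assentropy} holds, since
$$\e[S_m]/m\leq\sum_{u\in\mathbb Q}\min\{1/m,\p(W=u)\}\to0 .$$

As $\mmd_k(\delta_0,\delta_1)^2=2-2\e[\cos W]>0$, there is an $x\in\{0,1\}$ with $\rho:=\mmd_k(\delta_x,P)>0$. Choose $n$, $m$ and $w_1=w_2\geq\max\{3n,8\}$ so large that the right-hand side of (\ref{original}) is less than $\rho/2$. This is possible because $f$ does not depend on the widths.

The frequencies are rational, so the loss is a continuous function of $(Y_1,\dots,Y_n)\in\R^n$ that is periodic in each coordinate. Fix a global minimizer $(y_1,\dots,y_n)$ for each of the countably many values of $(W_1,\dots,W_m)$. Put $\eta:=\min\{\rho/(8n),\min_{i\neq j}\vert Z_i-Z_j\vert\}$, which is almost surely positive, and let $\Lambda(t):=(t+1)_+-2t_++(t-1)_+$ be the hat function. The function
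$$z\mapsto x+\sum_{i=1}^n(y_i-x)\,\Lambda\Big(\frac{z-Z_i}{\eta}\Big)$$
is a network $N_{\tilde\theta}$ that uses $3n$ neurons in the first hidden layer and two in the second, and $\tilde\theta$ is a measurable function of the sample. It maps $Z_i$ to $y_i$, so $\tilde\theta$ minimizes $L$ over $\R^p$. It equals $x$ outside a set of Lebesgue measure at most $2n\eta\leq\rho/4$. Hence $\mmd_k(P_{\tilde\theta},\delta_x)\leq\rho/2$ and $D(\tilde\theta)\geq\rho/2$, which violates (\ref{original}). Finally, every sufficiently large cube contains $\theta^\star$, and contains $\tilde\theta$ with probability at least $0.9$.

\item The first hidden layer cuts $\R$ into at most $9$ intervals, and on each of them every neuron of the second layer has at most one kink. So $N_\theta$ has at most $J:=9(w_2+1)$ affine pieces, and $P_\theta$ is a mixture of at most $J$ uniform laws on possibly degenerate intervals.

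Let $P$ be uniform on $\{M,2M,\dots,2JM\}$, and call an interval short if its length is less than $M/2$. A short interval comes within distance $M/4$ of at most one atom of $P$. Thus there is a set $A$ of $J$ atoms whose distance from all short intervals of the mixture is at least $M/4$. The other components have densities at most $2/M$, so
$$\int k(x,y)\,P_\theta(\mathrm dy)\leq e^{-M^2/16}+2\sqrt\pi/M\qquad\text{for }x\in A.$$
Put $g(u):=\sum_{x\in A}e^{\im ux}$. As $M\to\infty$, uniformly in $\theta$, we have $\Vert g\Vert^2=\sum_{x,x'\in A}k(x,x')=J+o(1)$ and, by the Cauchy--Schwarz inequality,
$$\Vert g\Vert\,D(\theta)\geq\sum_{x\in A}\int k(x,y)\,(P-P_\theta)(\mathrm dy)\geq\frac12-o(1).$$
For large $M$, therefore, $\inf_{\R^p}D\geq1/(3\sqrt J)=1/(9\sqrt{w_2+1})$. This exceeds $160/(\sqrt2\,w_2)$ if $w_2$ was chosen large enough. On a cube, Assumption \ref{assentropy} holds by part 1 of Corollary \ref{corcompact}, so $\alpha_m+\beta_n\to0$ as $n,m\to\infty$. The last claim follows.\qed
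\end{enumerate}

\end{document}
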